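\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ft}{\mathsf{ft}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Zend}{Z_{\mathrm{end}}}
\newcommand{\Know}{\mathbf{K}}
\newcommand{\cmd}[1]{\mathtt{#1}}
\renewcommand{\phi}{\varphi}

\begin{document}
\begin{frontmatter}

\title{A Sharp Maximal Inequality and a Sound Belief Hoare Logic for
Hypothesis Testing Programs That Reuse Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belief Hoare logic derives $p$-values from the history of the tests that a
program has executed. We show how a history can bound the probability of a
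false conclusion when the datasets are independent but the program reuses
them, branches on them, and stops whenever it likes. Each dataset carries one
unit of permission. A test that spends $w$ on each of its datasets contributes
its e-value to the power $w$. A data-dependent choice among $N$ alternatives
costs a factor $N^{r}$, where $r$ is the largest permission left on the data
consulted. We prove that the resulting evidence ever reaches $\lambda$ with
probability at most $\ee/\lambda$, although it need not be a supermartingale.
This is a maximal form of Finner's generalized H\"older inequality. The
constant $\ee$ is optimal when tests may be tuned on more heavily used data,
and neither the test rule nor the branching rule can be relaxed. For histories
without tuned tests, a linear program gives the least $p$-value that any sound
history-based rule can report, up to a factor of two for each dataset read by
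each branch. We obtain a Hoare logic whose statistical beliefs have a
frequentist guarantee, and confidence sequences for overlapping samples.
\end{abstract}

\begin{keyword}
program logic \sep statistical hypothesis testing \sep data reuse \sep
optional stopping \sep e-value \sep submodularity
\end{keyword}
\end{frontmatter}

\section{Introduction}

A statistical analysis rarely applies one fixed test to fresh data. The same
control group enters several comparisons, one result determines which test is
tried next, and the analysis ends when the evidence looks convincing. Each of
these practices can invalidate a reported $p$-value. Moreover, the error
probability depends on what the analyst would have done with other
data~\cite{GL14}, and the record of a run does not show this.

Kawamoto, Sato, and Suenaga~\cite{KSS} introduced \emph{belief Hoare logic}
(BHL) to check such analyses as programs. Its central device is the
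\emph{test history}, which records which tests have been applied to which
datasets and from which the logic derives $p$-values. This raises a basic
question. What may be reported from the history of a single run, if the report
must bound the error probability of \emph{every} program that could have
produced the run?

We answer this question for independent datasets. Two classical inequalities
cover the extreme cases. Ville's inequality~\cite{Ville} allows adaptivity and
optional stopping when each test has fresh data. Finner's
inequality~\cite{Finner} allows any overlap between tests when the tests and
their number are fixed. Our main theorem allows overlap, adaptivity, and
optional stopping together.

\subsection{Contributions}

Throughout, the datasets are mutually independent and each individual test is
valid. We prove the following.
\begin{itemize}
\item We define the \emph{evidence} of a run by giving each dataset a
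divisible permission, and prove that it ever reaches $\lambda$ with probability
at most $\ee/\lambda$ (Theorem~\ref{thm:main}). The constant does not depend
on the number of tests or on their overlap. To our knowledge, this is new even
for a fixed sequence of tests.
\item The constant $\ee$ is optimal for our class of protocols, in which a
test may be tuned on more heavily used data. Without tuning, the optimal
constant lies between $\ee^{1/\ee}$ and $\ee$ (Theorem~\ref{thm:sharp}).
Relaxing the test rule or the branching rule at a single step makes every
constant fail (Theorem~\ref{thm:rigid}).
\item We give a Hoare logic with non-probabilistic assertions in which, with
probability at least $1-\alpha$, all beliefs ever held at level $\alpha$ are
true (Theorem~\ref{thm:sound}).
\item For histories without tuned tests, we determine the least $p$-value that
any sound rule can report (Theorem~\ref{thm:opt}). The answer is exact without
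branches, and otherwise holds up to a factor of two for each dataset read by
each branch.
\item We derive time-uniform Hoeffding bounds for bounded functions of
overlapping samples, losing only the factor $\ee$ in probability
(Corollary~\ref{cor:cs}).
\end{itemize}

\subsection{Relation with Belief Hoare Logic}

We take from~\cite{KSS} the test history, the running example, and the reading
of a statistical belief as the knowledge that the hypothesis holds or the data
are exceptional. BHL, implemented in StatWhy~\cite{StatWhy}, is sound and
relatively complete for a Kripke semantics. That soundness does not bound the
probability of a false belief (Section~\ref{sec:example}), whereas ours does.
Our converse results concern which $p$-values can be justified at all. They
are not completeness theorems in the sense of Cook.

\subsection{Related Work}

\emph{Inequalities for overlapping samples} include Finner's inequality and
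its entropy counterpart, Shearer's lemma. They give tail bounds at a fixed
time for read-$k$ families~\cite{GLSS} and, with fractional matchings as
weights, for networked examples~\cite{WGR}. Our test weights are these
fractional matchings. Madiman and Tetali~\cite{MT} derive such inequalities
from submodularity, and allow conditioning along one fixed order of the
variables. In our setting the order changes during the run. We handle this
with the greedy description of the Lov\'asz extension~\cite{Edmonds,Lovasz}.
Our lower bound for histories extends to branches the linear programming
construction of extremal product sets in~\cite{AGM}.

\emph{Anytime-valid inference} is based on nonnegative
supermartingales~\cite{Robbins,HRMS} and e-values~\cite{VW21}. Dependence has
been treated by splitting the tests into interleaved martingales~\cite{HZ}, by
adjusting a process for a larger filtration~\cite{CR}, and through
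demi-supermartingales~\cite{Ming}. The paper~\cite{TGH} combines the maxima of
processes that are valid in a common filtration. A factor $\ee$ is also the
known correction for the geometric mean of arbitrarily dependent
$p$-values~\cite{VW20}. That result covers a fixed sequence of tests whose
weights are an average of families of disjoint tests. It does not cover
general fractional matchings, whose total weight can be arbitrarily larger
(Section~\ref{sub:cs}). General conversions of tail bounds into maximal
bounds, such as~\cite{KM}, lose in the exponent.

\emph{Adaptive data analysis} charges a factor $N$ for a choice among $N$
analyses of reused data~\cite{Dwork}, while sample splitting charges nothing.
Our price $N^r$ interpolates between the two.

\emph{Program logics and type systems} for error budgets include the union
bound logic~\cite{aHL} and Tacet~\cite{Tacet}, which combines footprints with
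alpha-investing. Tacet reports footprints without pricing them; here they
determine the price of a branch. We borrow the idea of a divisible permission
from Boyland~\cite{Boyland}.

\subsection{Plan of the Paper}

Sections~\ref{sec:prelim} and~\ref{sec:example} give background and examples.
Section~\ref{sec:model} defines the model, and Section~\ref{sec:max} states
the maximal inequality and its sharpness. Sections~\ref{sec:lang}
and~\ref{sec:logic} present the language and the logic, with its soundness and
optimality. Section~\ref{sec:apply} gives applications, and
Sections~\ref{sec:discuss} and~\ref{sec:concl} discuss and summarize the
results. The theorems are proved in \ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

Let $V$ be a countable set of names, and let $Y=(Y_v)_{v\in V}$ be independent
random elements of arbitrary measurable spaces, called \emph{datasets}. A
dataset may be a whole sample or a single observation. For $U\subseteq V$, we
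write $Y_U=(Y_v)_{v\in U}$, and $\E_U$ for the operator that integrates out
$Y_U$ and leaves the other datasets fixed. We use the conventions $0\ln0=0$
and $0^0=1$.

A \emph{$p$-value} is a random variable $P\ge0$ such that
$\Pr[P\le\alpha]\le\alpha$ for all $\alpha\ge0$ under the null hypothesis. A
\emph{score}, or e-value, is a random variable $g\ge0$ such that $\E g\le1$
under the null hypothesis. The reciprocal of a score is a $p$-value.
Conversely, if $P$ is a $p$-value in $(0,1]$ and $f\ge0$ is nonincreasing with
$\int_0^1f\le1$, then $f(P)$ is a score~\cite{VW21}. In particular, a test at
level $a$ has the score $\one[P\le a]/a$.

We recall two results for comparison; our proofs use neither. \emph{Ville's
inequality} states that a nonnegative supermartingale starting at $1$ ever
reaches $\lambda$ with probability at most $1/\lambda$. \emph{Finner's
inequality} states that $\E\prod_{i=1}^n g_i^{w_i}\le1$ if each $g_i$ is a
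score depending only on $Y_{S_i}$, and the weights $w_i\ge0$ form a
\emph{fractional matching}:
\begin{equation}\label{eq:match}
\sum_{i:\,v\in S_i}w_i\le1\qquad\text{for all }v\in V.
\end{equation}

\section{Illustrating Example}
\label{sec:example}

\begin{example}[Three drugs, after~\cite{KSS}]\label{eg:drugs}
Let $Y_1,Y_2,Y_3$ be independent samples measuring the effects of three drugs
with unknown means $\mu_1,\mu_2,\mu_3$. A test $A_{ij}$ reads $Y_i$ and $Y_j$,
and computes a $p$-value $P_{ij}$ for the alternative hypothesis
$\phi_{ij}$ that $\mu_i\ne\mu_j$.

BHL attaches the bound $\min(P_{12},P_{13})$ to the belief in
$\phi_{12}\wedge\phi_{13}$. This number bounds the chance, under both null
hypotheses, that both statistics are as extreme as observed. It does not bound
the error probability. If $\mu_1=\mu_3$ and $\mu_2$ is far away, then it is
almost always tiny, although the conjunction is false.

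On the other hand, a history contains useful information. Suppose that all
three tests reject at level $a$. If nothing were known about their dependence,
this could have probability $a$ under $\mu_1=\mu_2=\mu_3$. Since the history
shows that each sample is used only twice, Finner's inequality with weights
$1/2$ bounds the probability by $a^{3/2}$.
\end{example}

This gain interacts with optional stopping, even for one dataset.

\begin{example}[Stopping on reused data]\label{eg:coin}
The dataset is a fair coin. Let $g_1$ be $4/3$ on heads and $2/3$ on tails,
and let $g_2$ be $0$ on heads and $2$ on tails. Give both scores weight $1/2$.
Then $g_1^{1/2}=\sqrt{4/3}$ on heads, and $(g_1g_2)^{1/2}=\sqrt{4/3}$ on
tails. An analyst who stops after the first test exactly on heads is certain
to obtain evidence greater than $1$. Hence the partial products are not a
supermartingale in any filtration, and Ville's inequality fails for them.
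\end{example}

\smallskip\noindent\textbf{Overview of the Framework.}
We summarize a history by the permission $\rho(v)$ left on each dataset and
the evidence $z$ collected so far. A test exchanges permission for evidence. A
data-dependent branch loses evidence, at a rate given by the permission left
on the data it reads. Stopping is unrestricted. One might expect the gain in
Example~\ref{eg:coin} to compound over many datasets, but we show that the
single factor $\ee$ pays for it in every program.

\section{Model}
\label{sec:model}

We first describe an analysis as a tree, independently of any programming
language. For $\rho\in[0,1]^V$ and a finite $R\subseteq V$, let
$\rho[R]=\max_{v\in R}\rho(v)$, with $\rho[\emptyset]=0$. \emph{Odds} on a
countable set are positive numbers $\pi_c$ with $\sum_c\pi_c\le1$.

\begin{definition}[Protocols]\label{def:protocol}
A \emph{protocol} is a rooted tree with countably many nodes, possibly of
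infinite depth. Each node has a \emph{permission} $\rho\in[0,1]^V$, which is
identically $1$ at the root. Each inner node has one of the following forms.
\begin{itemize}
\item A \emph{drop} has one child, with any permission $\rho'\le\rho$. Its
\emph{factor} is $1$.
\item A \emph{test} consists of disjoint finite sets $S\ne\emptyset$ and $T$,
a weight $w>0$, and a measurable function $g$ of $Y_{S\cup T}$ with values in
$[0,\infty)$ such that $\E_Sg\le1$ almost surely. It must satisfy
\begin{equation}\label{eq:side}
\rho(v)-w\ \ge\ \rho[T]\qquad\text{for all }v\in S.
\end{equation}
It has one child, with permission $\rho-w\one_S$. Its factor is $g^w$.
\item A \emph{fork} consists of a finite set $R$, a measurable function $B$ of
$Y_R$ that selects a child, and odds $\pi$ on the children. All children have
permission $\rho$. Its factor is $\pi_B^{\,\rho[R]}$.
\end{itemize}
\end{definition}

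A test with $T\neq\emptyset$ is \emph{tuned} on $Y_T$: these data may be used
in any way to design a test of $Y_S$, and no permission is spent on them.
Condition~\eqref{eq:side} allows tuning only on data that have no more
permission than the tested data will have afterwards. For $T=\emptyset$, it
says that no dataset is overdrawn. The condition $\E_Sg\le1$ refers to the
original law of the data, so tests need not be recalibrated after a fork.

\begin{definition}[Evidence]
The data determine a path from the root, called the \emph{run}. The
\emph{evidence} $Z_t$ is the product of the first $t$ factors on the run. Thus
$Z_0=1$, and $Z_t$ stays constant once a leaf is reached. We write
$Z^*=\sup_tZ_t$. We write $\Zend$ for the value at the leaf, with $\Zend=0$ if
the run is infinite.

A \emph{mixture of protocols} is a family of protocols indexed by
$\theta\in\Theta$ that differ only in their scores $g_\theta$, together with a
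probability measure $\Pi$ on $\Theta$. The scores must be jointly measurable
in $\theta$ and the data. The evidence of the mixture is
$Z_t=\int Z_t^\theta\,d\Pi(\theta)$.
\end{definition}

The evidence depends only on the nodes actually visited. It does not refer to
the tests in the other branches.

\section{A Maximal Inequality for Reused Data}
\label{sec:max}

\begin{theorem}[Maximal inequality]\label{thm:main}
For every protocol or mixture of protocols over independent datasets,
\begin{equation}\label{eq:icx}
\E\big[(\ln Z^*-x)^+\big]\le\ee^{-x}\qquad\text{for all }x\ge0.
\end{equation}
Moreover:
\begin{enumerate}
\item $\Pr[Z^*\ge\lambda]\le\ee/\lambda$ for all $\lambda>0$;
\item $\E[(Z^*)^\beta]\le1/(1-\beta)$ for all $0<\beta<1$;
\item $\E[\Zend]\le1$.
\end{enumerate}
\end{theorem}

Part~3 contains Finner's inequality, which is the case of a path of untuned
tests. It also contains Ville's inequality for the filtration of an
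independent sequence. To see this, test $Y_t$ with weight $1$, tuned on
$Y_1,\dots,Y_{t-1}$, and decide whether to stop by a fork, which is free
because it reads only exhausted data. Part~1 shows that in general the
decision to stop need not be paid for as a fork. It may even be made with
hindsight.

We prove the theorem in \ref{sub:potential} and \ref{sub:main}. Since there is
no supermartingale to stop, we follow the event $D$ that the maximum is large
and has not yet been passed. We attach to $D$ a submodular entropy function on
sets of datasets, and evaluate its Lov\'asz extension at the current
permission. Submodularity makes this potential pay for each test. The entropy
is normalized so that the potential also decreases when $D$ shrinks, and this
is why stopping costs nothing further.

The next two theorems are proved in \ref{sub:sharp}.

\begin{theorem}[Sharpness]\label{thm:sharp}
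Let $\lambda\ge\ee$. The supremum of $\Pr[Z^*\ge\lambda]$ over all independent
datasets and all protocols is $\ee/\lambda$, even for finite protocols without
forks. For protocols with neither forks nor tuned tests, it is at least
$\ee^{1/\ee}/\lambda$.
\end{theorem}

An \emph{irregular step} at a permission $\rho$ is one of the following:
\begin{itemize}
\item a test whose parameters $S,T,w$ violate~\eqref{eq:side}, and whose child
has permission $\max(\rho-w\one_S,0)$;
\item a fork on a set $R$ whose factor is $\pi_B^{\,r}$ for an exponent
$r<\rho[R]$.
\end{itemize}

\begin{theorem}[The rules cannot be relaxed]\label{thm:rigid}
Fix a permission $\rho$, the parameters $(S,T,w)$ or $(R,r)$ of an irregular
step at $\rho$, and a constant $C$. Then there are independent datasets, a
number $\lambda>0$, and a finite tree that obeys
Definition~\ref{def:protocol} except for one step with these parameters, such
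that $\Pr[\Zend\ge\lambda]>C/\lambda$.
\end{theorem}

\section{A Simple Programming Language}
\label{sec:lang}

\subsection{Hypotheses and Tests}

Let $\Omega$ be the set of parameter values compatible with our prior
knowledge. Each $\omega\in\Omega$ gives a law $\Pr_\omega$ of the data, and a
\emph{hypothesis} is a subset of $\Omega$. We fix a countable library of tests
$A=(\phi_A,S_A,T_A,g_A)$. Here $\phi_A$ is the alternative hypothesis,
$S_A\ne\emptyset$ and $T_A$ are disjoint finite sets of names, and $g_A$ is a
finite nonnegative measurable function of $Y_{S_A\cup T_A}$. The test is
\emph{valid} if $\E_{S_A}g_A\le1$ almost surely under $\Pr_\omega$ for every
$\omega\notin\phi_A$.

\subsection{Syntax and Semantics}

Commands $c$ and programs $C$ are given by:
\begin{align*}
c&::=\cmd{skip}\mid x:=u\mid x:=\cmd{read}(v)\mid x:=\cmd{test}(A,w)
\mid\cmd{open}(x,\pi)\mid\cmd{drop}(v,r)\\
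C&::=c\mid C;C\mid\cmd{if}\ b\ \cmd{then}\ C\ \cmd{else}\ C
\mid\cmd{loop}\ b\ \cmd{do}\ C\mid\cmd{exit}\ \cmd{if}\ b.
\end{align*}
The terms $u,b,v,A$ are built from the program variables by total measurable
functions. They denote a value, a Boolean, a dataset name, and a test,
respectively. The \emph{annotations} $w,\pi,r$ are terms that may also mention
the invisible parameter $\omega$. In $\cmd{open}(x,\pi)$, the variable $x$ is
Boolean or integer, and $\pi$ denotes odds on its type. The values of $w$ and
$r$ lie in $[0,1]$.

A state consists of $\omega$, the data, the program variables, and three ghost
components. These are the permission $\rho$, the evidence $z$ against
$\omega$, and a \emph{footprint} $\ft(x)\subseteq V$ for each variable. The
footprint of a term is the union of those of its program variables, and the
term is \emph{public} if this set is empty. The assertion $\mathsf{init}$
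states that the variables have fixed initial values and empty footprints, that
$\rho\equiv1$, and that $z=1$.

\begin{table}[t]
\centering\small
\caption{Side conditions and simultaneous updates of the commands.}
\label{tab:cmd}
\begin{tabular}{@{}lp{3.3cm}p{5.4cm}@{}}
\toprule
Command $c$ & Side condition $\mathsf{ok}_c$ & Update $\sigma_c$\\
\midrule
$\cmd{skip}$ & true & none\\
$x:=u$ & true & $x\gets u$,\ \ $\ft(x)\gets\ft(u)$\\
$x:=\cmd{read}(v)$ & $v$ public & $x\gets Y_v$,\ \ $\ft(x)\gets\{v\}$\\
$x:=\cmd{test}(A,w)$ & $A,w$ public; $w=0$ or \eqref{eq:side} holds for $S_A,T_A$
 & $x\gets g_A(Y)$,\ \ $\ft(x)\gets S_A\cup T_A$,\newline
   $\rho\gets\rho-w\one_{S_A}$,\newline
   $z\gets z\,g_A(Y)^w$ if $\omega\notin\phi_A$\\
$\cmd{open}(x,\pi)$ & $\pi$ public
 & $z\gets z\,\pi_x^{\,\rho[\ft(x)]}$,\ \ $\ft(x)\gets\emptyset$\\
$\cmd{drop}(v,r)$ & $v,r$ public & $\rho(v)\gets\min(\rho(v),r)$\\
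\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:cmd} defines the commands. Conditionals and loops have their
usual meaning, with the side condition that the guard is public. Thus a
program branches on data by first opening the value on which it branches. The
statement $\cmd{exit}\ \cmd{if}\ b$ stops the whole program when $b$ holds,
and has no side condition.

When a side condition fails, $z$ becomes $0$, and $\rho$ and $z$ are no longer
updated. The program variables are updated as usual. Hence their values never
depend on $\omega$ or on the annotations.

\section{Belief Hoare Logic with Permissions}
\label{sec:logic}

\subsection{Statistical Beliefs}

An observer of a run knows the data but not $\omega$. We say that $\Know\psi$
holds at a step of the run if $\psi$ holds at that step for the same data and
every $\omega\in\Omega$. In the disjunctive style of~\cite{KSS}, the
\emph{statistical belief} in a hypothesis $\phi$ at level $\alpha$ is
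\[
\Know^\alpha\phi\ \stackrel{\mathrm{def}}{=}\
\Know\big(\omega\in\phi\ \vee\ z\ge\ee/\alpha\big).
\]
The beliefs held at a given level are closed under conjunction and
consequence.

\subsection{Inference Rules}

An assertion is a predicate on states. A judgment
$\chi\vdash\{\psi\}\,C\,\{\psi'\}$ states that a run from $\psi$ satisfies
$\psi'$ if it ends normally, and $\chi$ if it exits. Since $\chi$ is fixed
throughout a derivation, we omit it. Besides the usual rules of sequencing and
consequence, the rules are:
\begin{gather*}
\{\mathsf{ok}_c\wedge\psi\sigma_c\}\ c\ \{\psi\}
\qquad
\{(b\to\chi)\wedge(\neg b\to\psi)\}\ \cmd{exit}\ \cmd{if}\ b\ \{\psi\}\\[1ex]
\frac{\models\psi\to\ft(b)=\emptyset\quad
\{\psi\wedge b\}\,C_1\,\{\psi'\}\quad\{\psi\wedge\neg b\}\,C_2\,\{\psi'\}}
{\{\psi\}\ \cmd{if}\ b\ \cmd{then}\ C_1\ \cmd{else}\ C_2\ \{\psi'\}}\\[1ex]
\frac{\models\psi\to\ft(b)=\emptyset\quad\{\psi\wedge b\}\,C\,\{\psi\}}
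{\{\psi\}\ \cmd{loop}\ b\ \cmd{do}\ C\ \{\psi\wedge\neg b\}}
\end{gather*}
Here $\psi\sigma_c$ is the result of substituting the update $\sigma_c$ into
$\psi$. No rule mentions a probability.

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
Assume that the datasets are independent under each $\Pr_\omega$ and that all
tests in the library are valid. Let $C$ be a program started in
$\mathsf{init}$, and let $\omega\in\Omega$ and $\alpha\in(0,1)$. Outside an
event of $\Pr_\omega$-probability at most $\alpha$, the following hold.
\begin{enumerate}
\item If $\Know^\alpha\phi$ holds at any step, for any hypothesis $\phi$, then
$\omega\in\phi$.
\item If $\chi$ is the assertion $\mathsf{err}\to z\ge\ee/\alpha$ and
$\chi\vdash\{\mathsf{init}\}\,C\,\{\chi\}$ is derivable, then $C$ does not
stop in a state satisfying $\mathsf{err}$.
\end{enumerate}
If $C$ contains no $\cmd{exit}$ and only beliefs at termination are counted,
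the same holds with the threshold $1/\alpha$ in place of $\ee/\alpha$.
\end{theorem}

The proof is in \ref{sub:sound}. Part~1 controls the familywise error rate
over all hypotheses and all times, whichever null hypotheses are true.

\subsection{Optimality}

We now ask whether a different logic could extract smaller $p$-values from the
same histories. For this purpose we remove all annotations.

A \emph{plain analysis} is a finite tree with two kinds of inner nodes. A test
has one child and computes a $p$-value in $(0,1]$ from $Y_S$, where
$S\ne\emptyset$ is finite. A fork selects one of $N\ge1$ children as a
function of $Y_R$, where $R$ is finite. The \emph{history} of a complete run
lists in order an entry $\mathsf{test}(S,p)$ for each test with result $p$,
and an entry $\mathsf{fork}(R,N)$ for each fork. Its \emph{shape} is obtained
by erasing the numbers $p$ and $N$.

A \emph{reporting rule} is a measurable map $F$ from histories to
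$[0,\infty]$. It is \emph{sound} if its output is a $p$-value for every plain
analysis over independent datasets in which all null hypotheses are true.

\begin{definition}[Value of a history]
Let $h$ have the entries $\mathsf{test}(S_i,p_i)$ and
$\mathsf{fork}(R_j,N_j)$, indexed by their positions. We define
\[
\val(h)=\min\ \prod_ip_i^{\,w_i}\prod_jN_j^{\,r_j},
\]
where the minimum is over all $w,r\ge0$ that satisfy~\eqref{eq:match} and
\begin{equation}\label{eq:future}
\sum_{i>j:\,v\in S_i}w_i\le r_j\qquad
\text{for every fork $j$ and every }v\in R_j.
\end{equation}
\end{definition}

After taking logarithms, this is a linear program.

\begin{theorem}[Optimality]\label{thm:opt}
For a history $h$ of a plain analysis, let $m(h)=\sum_j|R_j|$.
\begin{enumerate}
\item Every sound reporting rule satisfies $F(h)\ge2^{-m(h)}\val(h)$ for
all~$h$.
\item For each $h$, some sound reporting rule has $F(h)=\val(h)$.
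\item There is a single sound reporting rule such that
$F(h)\le c\,\val(h)\prod_i(2-\ln p_i)^2$ for all $h$, where $c$ depends only
on the shape of $h$.
\end{enumerate}
\end{theorem}

The proof is in \ref{sub:opt}. The rule in part~2 is obtained from a choice of
annotations, and the rule in part~3 from an average over such choices. Raising
all the numbers $p_i$ and $N_j$ to the power $n$ raises $\val(h)$ to the power
$n$ and leaves $m(h)$ unchanged. Thus permissions attain the best possible
exponent for every such history.

\section{Reasoning About Hypothesis Testing Procedures}
\label{sec:apply}

\subsection{Reasoning About $p$-Value Hacking}

Suppose that a program inspects $N$ level-$a$ tests, opens the index of the
best one with uniform odds, and runs that test with weight $1$. If a true null
hypothesis is rejected, then $z=1/(Na)$. This is Bonferroni's correction. If
half of the permission on the inspected data has already been spent, the same
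choice costs only $\sqrt N$. If all of it has been spent, the choice is free,
which is sample splitting.

\subsection{Reasoning About Conjunctive Hypotheses}

In Example~\ref{eg:drugs}, give $A_{ij}$ the score $\one[P_{ij}\le a]/a$, and
consider the program
\begin{align*}
&x:=\cmd{test}(A_{12},w);\ \ b:=(x>0);\ \ \cmd{open}(b,\pi);\\
&\cmd{if}\ b\ \cmd{then}\ x':=\cmd{test}(A_{13},1-w)\ \cmd{else}\ \cmd{skip}.
\end{align*}
Let $w=\one[\omega\notin\phi_{12}]$ and $\pi_{\mathrm{true}}=1-\varepsilon$.
Let $\mathsf{err}$ be the assertion
$b\wedge x'>0\wedge\omega\notin\phi_{12}\cap\phi_{13}$, and suppose that it
holds at the end. If $\omega\notin\phi_{12}$, then the first test gives
$z=1/a$ and opening $b$ is free. Otherwise $\omega\notin\phi_{13}$, and
$z=(1-\varepsilon)/a$. By Theorem~\ref{thm:sound}, the error probability is at
most $a/(1-\varepsilon)$ for every $\varepsilon\in(0,1)$, hence at most $a$.
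This recovers the intersection--union test~\cite{Berger}, whose $p$-value is
$\max(P_{12},P_{13})$.

\subsection{Reasoning About Sequential Tests on Overlapping Samples}
\label{sub:cs}

\begin{corollary}\label{cor:cs}
For $i=1,2,\dots$, let $X_i\in[0,1]$ be a function of $Y_{S_i}$ with $S_i$
finite and nonempty, and let the fixed weights $w_i>0$
satisfy~\eqref{eq:match}. Put $W_t=\sum_{i\le t}w_i$ and
$M_t=\sum_{i\le t}w_i(X_i-\E X_i)$. Then for all $a,b,\gamma>0$ and
$\alpha\in(0,1)$,
\begin{gather*}
\Pr[\,\exists t:\ M_t\ge a+bW_t\,]\le\ee^{1-8ab},\\
\Pr\Big[\,\exists t:\ M_t^2\ge\frac{W_t+\gamma}{2}
\Big(\ln\frac{\ee}{\alpha}+\frac12\ln\frac{W_t+\gamma}{\gamma}\Big)\Big]
\le\alpha .
\end{gather*}
\end{corollary}

\begin{proof}
By Hoeffding's lemma, $\exp(\theta(X_i-\E X_i)-\theta^2/8)$ is a score for
every real $\theta$. The corresponding evidence is
$\exp(\theta M_t-\theta^2W_t/8)$. For the first bound, apply
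Theorem~\ref{thm:main}(1) with $\theta=8b$. For the second, apply it to the
mixture over a centered normal $\theta$ with variance $4/\gamma$, whose
evidence is $\sqrt{\gamma/(W_t+\gamma)}\,\exp(2M_t^2/(W_t+\gamma))$.
\end{proof}

These are the linear and normal mixture boundaries for independent
observations~\cite{Robbins,HRMS}, with $W_t$ as the sample size and an extra
factor $\ee$. If each dataset is read at most $k$ times, then $w_i=1/k$,
$a=\varepsilon n/(2k)$, and $b=\varepsilon/2$ give
\[
\Pr\Big[\max_{t\le n}\sum_{i\le t}(X_i-\E X_i)\ge\varepsilon n\Big]
\le\ee\cdot\ee^{-2\varepsilon^2n/k}.
\]
This is the Hoeffding form of the bounds in~\cite{GLSS,WGR}, now for the
maximum and with the same exponent.

Splitting into disjoint tests cannot give this bound. Suppose that there are
$n$ tests and that each pair shares a dataset of its own, as with the degrees
in a random graph. Any family of disjoint tests then has one member, whereas
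Corollary~\ref{cor:cs} gives $W_n=n/2$.

\section{Discussion}
\label{sec:discuss}

\subsection{Empirical Conditions}

The independence of the datasets and the validity of the library are
assumptions about the world, which the logic does not check. Samples that may
be dependent must be grouped into one dataset. The annotations are part of the
program, so weights chosen after looking at the data must be paid for by
$\cmd{open}$. In particular, the rule in Theorem~\ref{thm:opt}(2) depends on
$h$ and must be fixed in advance. Reporting $\val$ of whichever history occurs
is not sound, and part~3 gives a sufficient correction.

\subsection{Remaining Questions}

We have not determined the optimal constant for protocols without tuned tests.
Theorem~\ref{thm:opt} does not cover tuned tests, for which
Theorem~\ref{thm:rigid} shows only that no single step can be relaxed.
Finally, our lower bounds treat tests as black boxes. Smaller $p$-values may be
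justified when the joint law of the test statistics is known.

\section{Conclusion}
\label{sec:concl}

For independent datasets, the history of one run suffices to control the error
probability of a program, provided that it records the data read by each
branch as well as by each test. Reuse is paid for by fractional weights, and
branching by a price that falls as the data are used up. Unrestricted stopping
then costs a factor $\ee$, which is optimal for our protocols.

\appendix
\section{Proofs for Technical Results}
\label{sec:proofs}

\subsection{An Entropy Potential}
\label{sub:potential}

In this subsection, $V$ and $\Theta$ are finite, and all events and random
variables are functions of $Y$. We fix a random probability vector
$(K_\theta)_{\theta\in\Theta}$. It is needed only for mixtures; for a single
protocol, $\Theta$ is a singleton and $K\equiv1$.

Let $\eta(x)=x-x\ln x$ on $[0,1]$. This function is concave and increasing,
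with $\eta(0)=0$ and $\eta'(x)=\ln(1/x)$. We repeatedly use the inequality
\begin{equation}\label{eq:gibbs}
x\ln(y/x)\le y-x\qquad(x,y\ge0),
\end{equation}
whose left side is $0$ when $x=0$. Suppose that finitely many numbers
$x_c\ge0$ have sum $x\le1$, and that $\pi$ are odds. Summing~\eqref{eq:gibbs}
over the pairs $(x_c,x\pi_c)$ gives
\begin{equation}\label{eq:split}
\sum_c\eta(x_c)\le\eta(x)+\sum_cx_c\ln(1/\pi_c).
\end{equation}
For a random variable $a\in[0,1]$ and a set $S\subseteq V$, we have
$\E[a\ln\E_Sa]=\E[(\E_Sa)\ln\E_Sa]$. Hence, by concavity of $\eta$,
\begin{equation}\label{eq:ent}
\E\big[a\ln(a/\E_Sa)\big]=\E\,\eta(\E_Sa)-\E\,\eta(a)\ge0 .
\end{equation}

For an event $D$, a set $U\subseteq V$, and a permission $\rho$, define
\begin{align*}
H_D(U)&=\sum_\theta\Big(\E\,\eta\big(\E_U[\one_DK_\theta]\big)
+\E[\one_DK_\theta\ln K_\theta]\Big),\\
\Psi_D(\rho)&=\int_0^1H_D(\{v:\rho(v)>s\})\,ds .
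\end{align*}

\begin{lemma}[Submodularity]\label{lem:sub}
If $U\subseteq U'$ and $v\notin U'$, then
\[
H_D(U\cup\{v\})-H_D(U)\ \ge\ H_D(U'\cup\{v\})-H_D(U')\ \ge\ 0 .
\]
In particular, $\Psi_D(\rho)$ is nondecreasing in $\rho$.
\end{lemma}

\begin{proof}
Fix $\theta$, and put $a=\E_U[\one_DK_\theta]$ and $b=\E_{\{v\}}a$. Define
$a',b'$ in the same way from $U'$. By~\eqref{eq:ent}, the contributions of
$\theta$ to the two differences are $\E[a\ln(a/b)]$ and $\E[a'\ln(a'/b')]$,
and both are nonnegative. By independence, $a'=\E_{U'\setminus U}\,a$ and
$b'=\E_{U'\setminus U}\,b$. Since $(x,y)\mapsto x\ln(x/y)$ is jointly convex,
the claim follows from Jensen's inequality.
\end{proof}

\begin{lemma}[Stopping]\label{lem:stop}
If $D'\subseteq D$, then $0\le\Psi_{D'}(\rho)\le\Psi_D(\rho)$.
\end{lemma}

\begin{proof}
Fix $U$, and put $q_\theta=\E_U[\one_DK_\theta]$ and
$q'_\theta=\E_U[\one_{D'}K_\theta]$. Then $q'_\theta\le q_\theta$ and
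$\sum_\theta q_\theta\le1$. Concavity gives
\[
\eta(q_\theta)-\eta(q'_\theta)\ge(q_\theta-q'_\theta)\ln(1/q_\theta).
\]
Since $q_\theta$ does not depend on $Y_U$, the right side has expectation
$\E[\one_{D\setminus D'}K_\theta\ln(1/q_\theta)]$. Therefore,
by~\eqref{eq:gibbs},
\[
H_D(U)-H_{D'}(U)
\ge\E\Big[\one_{D\setminus D'}\sum_\theta K_\theta\ln\frac{K_\theta}{q_\theta}\Big]
\ge\E\Big[\one_{D\setminus D'}\Big(1-\sum_\theta q_\theta\Big)\Big]\ge0 .
\]
Integrating over $s$ gives monotonicity in the event. Nonnegativity follows
because $\Psi_\emptyset=0$.
\end{proof}

\begin{lemma}[Tests]\label{lem:test}
Consider a test with parameters $S,T,w$ and scores $g_\theta$ at a permission
$\rho$ satisfying~\eqref{eq:side}, and let $\rho'=\rho-w\one_S$. Then
\[
w\sum_\theta\E[\one_DK_\theta\ln g_\theta]\le\Psi_D(\rho)-\Psi_D(\rho').
\]
\end{lemma}

\begin{proof}
The expectations on the left exist in $[-\infty,\infty)$, because
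$\ln g_\theta\le g_\theta$ and $\E g_\theta\le1$. Write $H=H_D$ and
$W=V\setminus(S\cup T)$.

We first bound the left side. Fix $\theta$, and put $a=\E_W[\one_DK_\theta]$
and $b=\E_Sa$. Since $g_\theta$ does not depend on $Y_W$,
inequality~\eqref{eq:gibbs} with $x=a$ and $y=bg_\theta$ gives
\[
\E[\one_DK_\theta\ln g_\theta]=\E[a\ln g_\theta]
\le\E[a\ln(a/b)]+\E[bg_\theta]-\E a .
\]
Since $b$ does not depend on $Y_S$, we have
$\E[bg_\theta]=\E[b\,\E_Sg_\theta]\le\E b=\E a$. Summing over $\theta$ and
using~\eqref{eq:ent}, we obtain
\begin{equation}\label{eq:gain}
\sum_\theta\E[\one_DK_\theta\ln g_\theta]\le H(W\cup S)-H(W).
\end{equation}

We next bound the right side. Order $V$ so that $\rho'$ is nonincreasing.
By~\eqref{eq:side}, we can break ties so that all of $S$ precedes all of $T$.
Let $L_v$ be the set of predecessors of $v$, and let
$x_v=H(L_v\cup\{v\})-H(L_v)$. Adding the elements of a set $U$ in this order
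and using Lemma~\ref{lem:sub}, we get
\[
H(U)\ge H(\emptyset)+\sum_{v\in U}x_v,
\]
with equality when $U$ is an initial segment. Every set $\{v:\rho'(v)>s\}$ is
an initial segment. Integrating over $s$ therefore gives
\[
\Psi_D(\rho)\ge H(\emptyset)+\sum_v\rho(v)x_v,\qquad
\Psi_D(\rho')=H(\emptyset)+\sum_v\rho'(v)x_v .
\]
Hence $\Psi_D(\rho)-\Psi_D(\rho')\ge w\sum_{v\in S}x_v$.

For $v\in S$, the set $L_v$ contains no element of $T$, so it is contained in
$W_v=W\cup(L_v\cap S)$. Lemma~\ref{lem:sub} gives
$x_v\ge H(W_v\cup\{v\})-H(W_v)$. These differences telescope, so
$\sum_{v\in S}x_v\ge H(W\cup S)-H(W)$. Together with~\eqref{eq:gain}, this
proves the lemma.
\end{proof}

\begin{lemma}[Forks]\label{lem:fork}
Consider a fork $(R,B,\pi)$ and an event $D$ on which $B$ takes finitely many
values. With $D_c=D\cap\{B=c\}$,
\[
\sum_c\Psi_{D_c}(\rho)\le\Psi_D(\rho)+\rho[R]\sum_c\Pr[D_c]\ln(1/\pi_c).
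\]
\end{lemma}

\begin{proof}
Fix $U$ and $\theta$. The variables $x_c=\E_U[\one_{D_c}K_\theta]$ have sum
$x=\E_U[\one_DK_\theta]$. The second term in the definition of $H$ is additive
in the event. Thus~\eqref{eq:split} gives
\[
\sum_cH_{D_c}(U)\le H_D(U)+\sum_c\Pr[D_c]\ln(1/\pi_c).
\]
If $U\cap R=\emptyset$, then $x_c=\one[B=c]\,x$, so at most one $x_c$ is
nonzero. In this case $\sum_cH_{D_c}(U)=H_D(U)$. The set $\{v:\rho(v)>s\}$
meets $R$ only when $s<\rho[R]$, and the lemma follows by integration.
\end{proof}

\subsection{Proof for the Maximal Inequality}
\label{sub:main}

Consider a mixture with $\Theta$ finite and all $\Pi_\theta>0$. Let
$\mathcal T$ be a finite set of nodes that contains the root and is closed
under taking parents. Its nodes read finitely many datasets, and we restrict
$V$ and all permissions to these. Let $\rho_n$ be the permission at a node
$n$. If $\tau$ is a node on the run started at $n$, let $Z^\theta_{n,\tau}$ be
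the product of the factors collected in going from $n$ to $\tau$.

\begin{lemma}\label{lem:induct}
Let $n\in\mathcal T$ and let $D$ be an event. On $D$, let $\tau\in\mathcal T$
be a measurably chosen node on the run started at $n$. Then, for any $K$ as in
\ref{sub:potential},
\[
\sum_\theta\E\big[\one_DK_\theta\ln Z^\theta_{n,\tau}\big]\le\Psi_D(\rho_n).
\]
\end{lemma}

\begin{proof}
We use induction from the bottom of $\mathcal T$. Let $D'=D\cap\{\tau\ne n\}$.
Replacing $D$ by $D'$ leaves the left side unchanged, because
$Z^\theta_{n,n}=1$. By Lemma~\ref{lem:stop}, it suffices to bound the left
side by $\Psi_{D'}(\rho_n)$. This is trivial if $n$ has no child in
$\mathcal T$, since then $D'=\emptyset$. Otherwise we have three cases.
\begin{itemize}
\item Case $n$ is a drop with child $n'$. By the induction hypothesis and
Lemma~\ref{lem:sub}, the left side is at most
$\Psi_{D'}(\rho_{n'})\le\Psi_{D'}(\rho_n)$.
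\item Case $n$ is a test with child $n'$. By the induction hypothesis, the
left side is at most
\[
w\sum_\theta\E[\one_{D'}K_\theta\ln g_\theta]+\Psi_{D'}(\rho_{n'}).
\]
By Lemma~\ref{lem:test}, this is at most $\Psi_{D'}(\rho_n)$.
\item Case $n$ is a fork. On $D'$, the selected child lies in $\mathcal T$.
Apply the induction hypothesis to each such child $c$ and the event
$D'_c=D'\cap\{B=c\}$. The left side is at most
\[
\sum_c\Big(\rho_n[R]\Pr[D'_c]\ln\pi_c+\Psi_{D'_c}(\rho_n)\Big).
\]
By Lemma~\ref{lem:fork}, this is at most $\Psi_{D'}(\rho_n)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove~\eqref{eq:icx} for finite $\Theta$. Among the nodes of
$\mathcal T$ on the run, let $\tau$ be the first at which the evidence of the
mixture is largest. Write $Z_\tau=\sum_\theta\Pi_\theta Z^\theta_\tau\ge1$ for
this value, and choose $K_\theta=\Pi_\theta Z^\theta_\tau/Z_\tau$. Then
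\[
\ln Z_\tau=\sum_\theta K_\theta\ln Z^\theta_\tau
-\sum_\theta K_\theta\ln(K_\theta/\Pi_\theta).
\]
At the root, the potential $\Psi_D$ equals $H_D(V)$. Applying~\eqref{eq:split}
to the numbers $\E[\one_DK_\theta]$ and the odds $\Pi$ gives
\[
H_D(V)\le\eta(\Pr[D])
+\sum_\theta\E\big[\one_DK_\theta\ln(K_\theta/\Pi_\theta)\big].
\]
Lemma~\ref{lem:induct} now yields, for every event $D$,
\[
\E[\one_D\ln Z_\tau]\le\eta(\Pr[D]).
\]
For $D=\{\ln Z_\tau>x\}$, we obtain
\[
\E[(\ln Z_\tau-x)^+]\le\max_{0\le a\le1}\big(\eta(a)-xa\big)=\ee^{-x}.
\]
As $\mathcal T$ increases to the whole tree, $Z_\tau$ increases to $Z^*$.
Hence~\eqref{eq:icx} follows by monotone convergence.

For a general mixture, draw $\theta_1,\theta_2,\dots$ independently from
$\Pi$, and independently of $Y$. By the strong law of large numbers for
nonnegative variables, almost surely
$Z^{(N)}_t=\frac1N\sum_{i\le N}Z_t^{\theta_i}$ tends to $Z_t$ for every $t$.
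Thus $Z^*\le\liminf_N\sup_tZ^{(N)}_t$. Given the $\theta_i$, the process
$Z^{(N)}$ is the evidence of a finite mixture. So~\eqref{eq:icx} follows from
Fatou's lemma.

Part~1 is trivial for $\lambda<\ee$. For $\lambda\ge\ee$, take
$x=\ln\lambda-1$ in~\eqref{eq:icx}, and note that $(\ln Z^*-x)^+\ge1$ whenever
$Z^*\ge\lambda$.

For part~2, put $X=\ln Z^*\ge0$. Taylor's formula gives
\[
\ee^{\beta X}=1+\beta X+\beta^2\int_0^\infty\ee^{\beta x}(X-x)^+\,dx .
\]
By~\eqref{eq:icx}, the expectation is at most
$1+\beta+\beta^2/(1-\beta)=1/(1-\beta)$.

For part~3, by Fubini's theorem it suffices to treat a single protocol. Cut it
at depth $t$, and run $N$ copies one after another on independent copies of
the datasets. The result is a protocol whose final evidence is a product of
$N$ independent copies of $Z_t$. Part~2 gives
$(\E Z_t^\beta)^N\le1/(1-\beta)$ for all $N$, so $\E Z_t^\beta\le1$. Now apply
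Fatou's lemma, first as $\beta\to1$ and then as $t\to\infty$.
\end{proof}

\subsection{Proofs for Sharpness}
\label{sub:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound is Theorem~\ref{thm:main}(1). For the lower bounds, suppose
that a protocol has $\Pr[Z^*\ge c]\ge q$ with $0<c\le\lambda$. Precede it by
an untuned test of weight $1$ on a new dataset, whose score is $\lambda/c$
with probability $c/\lambda$ and $0$ otherwise. The new protocol has
$\Pr[Z^*\ge\lambda]\ge qc/\lambda$. It therefore suffices to make $q$ close to
$1$ and $c$ close to $\ee$, or to $\ee^{1/\ee}$ in the untuned case.

\emph{With tuning.} Fix $\delta\in(0,1/2)$ and positive integers $k,N$. The
datasets are independent bits $Y_\sigma$ with $\Pr[Y_\sigma=1]=\delta$,
indexed by the words $\sigma$ of length $1,\dots,k$ over $\{1,\dots,N\}$. Let
$T_\sigma$ be the set of nonempty proper prefixes of $\sigma$. Call $\sigma$
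\emph{live} if all the bits indexed by $T_\sigma$ are $1$.

The protocol first drops the permission of each $\sigma$ to $|\sigma|/k$. It
then visits the tree of words in postorder, that is, from left to right and
with each word after its extensions. At $\sigma$ it performs the test with
$S=\{\sigma\}$, $T=T_\sigma$, $w=1/k$, and
\[
g=\begin{cases}(1-Y_\sigma)/(1-\delta)&\text{if $\sigma$ is live,}\\
1&\text{otherwise.}\end{cases}
\]
Then $\E_Sg=1$. Condition~\eqref{eq:side} holds because
$\rho[T_\sigma]=(|\sigma|-1)/k$.

For $j=1,\dots,k$, let $i_j$ be the least $i$ such that
$Y_{i_1\cdots i_{j-1}i}=1$. Suppose that all these indices exist, and consider
the moment just before the test at $i_1\cdots i_k$. The words tested so far
are the words $i_1\cdots i_{j-1}i$ with $i<i_j$ and their proper extensions.
Each of the former is live and has bit $0$, and none of the latter is live.
Hence
\[
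\ln Z^*\ge\frac1k\sum_{j=1}^k(i_j-1)\ln\frac1{1-\delta}
\ge\frac1k\sum_{j=1}^k\delta\,(i_j-1).
\]
As $N\to\infty$, the indices exist with probability tending to $1$, and their
law tends to that of $k$ independent geometric variables. In the limit,
$\delta(i_j-1)$ has mean $1-\delta$. By the law of large numbers, we can
choose $k$ and then $N$ so that $\Pr[\ln Z^*\ge1-2\delta]\ge1-\delta$. Now let
$\delta\to0$.

\emph{Without tuning.} Fix $b\in(1,\ee)$, and let $Y_1,Y_2,\dots$ be
independent bits with mean $\delta<1/b$. Apply two tests to each bit in turn.
The first has weight $1/\ee$, with score $b$ if the bit is $1$ and
$(1-\delta b)/(1-\delta)$ otherwise. The second has weight $1-1/\ee$ and score
$(1-Y_i)/(1-\delta)$. A bit equal to $0$ multiplies the evidence by
$(1-\delta b)^{1/\ee}/(1-\delta)$. Since $b<\ee$, this is at least $1$ for
small $\delta$. Hence the first bit equal to $1$ brings the evidence to at
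least $b^{1/\ee}$, and such a bit exists almost surely. Now let $b\to\ee$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let all datasets be uniform on $\{1,\dots,N\}$. Tests of weight $0$ are
omitted below.
\begin{itemize}
\item Case of a test with $T=\emptyset$. Choose $v\in S$ with $w>\rho(v)$, and
let $g=N\one[Y_v=1]$. Test $\{v\}$ with score $g$ and weight $1-\rho(v)$, drop
to $\rho$, and take the irregular step with score $g$. The total weight is
$W=1-\rho(v)+w>1$.
\item Case of a test with $T\ne\emptyset$. Choose $v\in S$ and $t\in T$ with
$\rho(v)-w<\rho(t)$. All tests will use $g=N\one[Y_v=Y_t]$, which satisfies
$\E_{\{v\}}g=\E_{\{t\}}g=1$. Write $\{v,t\}=\{a,b\}$ with $\rho(a)\le\rho(b)$.
Drop the permission of $a$ to $\rho(a)$, test $\{b\}$ tuned on $\{a\}$ with
weight $1-\rho(b)$, and drop to $\rho$. Take the irregular step. Finally, drop
the permission of $v$ to $0$, and test $\{t\}$ tuned on $\{v\}$ with weight
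$\rho(t)$. The total weight is
\[
W=1-\max(\rho(v),\rho(t))+w+\rho(t)>1 .
\]
\item Case of a fork. We may assume $r\ge0$, since otherwise a fork with
$N$ children and uniform odds already gives $\Zend=N^{-r}$. Choose $v\in R$
with $\rho(v)>r$. Drop to $\rho$, and take the irregular fork with $B=Y_v$ and
uniform odds. At the child $c$, test $\{v\}$ with score $N\one[Y_v=c]$ and
weight $\rho(v)$. Then $\Zend=N^{\rho(v)-r}$ with probability $1$.
\end{itemize}
In the first two cases, $\Zend=N^W$ with probability $1/N$. In every case,
taking $\lambda$ to be the stated value of $\Zend$ makes
$\lambda\Pr[\Zend\ge\lambda]$ a positive power of $N$, which exceeds $C$ for
large $N$.
\end{proof}

\subsection{Proof for Soundness}
\label{sub:sound}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Fix $\omega$. Let $C'$ be obtained from $C$ by replacing every exit statement
with $\cmd{skip}$. Each run of $C$ is a prefix of the run of $C'$ on the same
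data.

Consider a run of $C'$ up to the first failure of a side condition. We claim
that the number of steps and the list of values opened so far determine the
control point, $\rho$, and $\ft$. We also claim that they determine, for each
variable $x$, a measurable function of $Y_{\ft(x)}$ that equals $x$ on every
run with this list.

Both claims follow by induction on the number of steps. By the induction
hypothesis, the values of public terms are determined. Hence so are the truth
of the next side condition and, if it holds, the guard or the arguments
$v,A,w,\pi,r$. Assignments, reads, and tests preserve the claims by
Table~\ref{tab:cmd}. After $\cmd{open}(x,\pi)$, the value of $x$ is the last
entry of the list.

The pairs of a step number and a list thus form a countable tree, which we cut
at termination and at the first failure. An $\cmd{open}$ is a fork with
$R=\ft(x)$. A test with $w>0$ and $\omega\notin\phi_A$ is a test in the sense
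of Definition~\ref{def:protocol}, since the library is valid. Every other step
is a drop. The evidence of this protocol equals $z$ until a side condition
fails, after which $z=0$. By Theorem~\ref{thm:main}(1), outside an event of
probability at most $\alpha$, we have $z<\ee/\alpha$ throughout the run of $C$.

Outside this event, $\Know^\alpha\phi$ implies $\omega\in\phi$, which is
part~1. The inference rules preserve partial correctness by the usual
induction on derivations, since each command acts as the assignment $\sigma_c$
when $\mathsf{ok}_c$ holds, and public guards leave the state unchanged. Hence
every final state satisfies $\chi$, and part~2 follows.

If $C$ has no exit, then its final value of $z$ is at most $\Zend$. The last
claim follows from Theorem~\ref{thm:main}(3) and Markov's inequality.
\end{proof}

\subsection{Proof for Optimality}
\label{sub:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
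\emph{Part 1.} Restrict $V$ to the names occurring in $h$. The number
$-\ln\val(h)$ is the maximum of $\sum_iw_i\ln(1/p_i)-\sum_jr_j\ln N_j$ subject
to $w,r\ge0$, \eqref{eq:match}, and~\eqref{eq:future}. This program is
feasible and bounded. By duality, there are numbers $a_v\ge0$, and
$d_{jv}\ge0$ for $v\in R_j$, such that
\begin{gather}
\sum_va_v=-\ln\val(h),\qquad
\sum_{v\in R_j}d_{jv}\le\ln N_j\quad\text{for each fork }j,\label{eq:dual1}\\
\sum_{v\in S_i}\Big(a_v+\sum_{j<i:\,v\in R_j}d_{jv}\Big)\ge\ln(1/p_i)
\quad\text{for each test }i.\label{eq:dual2}
\end{gather}

Let $Y_v$ consist of the following independent components. There is a
\emph{flag}, which is set with probability $\ee^{-a_v}$. For each fork $j$
with $v\in R_j$, there is a \emph{label} $L_{jv}\in\{0,1,\dots,n_{jv}\}$,
where $n_{jv}=\lfloor\ee^{d_{jv}}\rfloor$. Each nonzero value of the label has
probability $\ee^{-d_{jv}}$, so the label is nonzero with probability at least
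$1/2$.

We build a plain analysis all of whose runs have the shape of $h$.
By~\eqref{eq:dual1}, $\prod_{v\in R_j}n_{jv}\le N_j$. So we can assign a tuple
of nonzero labels, indexed by $R_j$, to each of the $N_j$ children of fork
$j$, in such a way that every such tuple occurs. The fork selects a child with
the tuple $(L_{jv})_{v\in R_j}$ if these labels are all nonzero, and the first
child otherwise.

A test at position $i$ returns $p_i$ if two conditions hold for every
$v\in S_i$: the flag of $v$ is set, and for each fork $j<i$ with $v\in R_j$,
the label $L_{jv}$ agrees with the tuple on the path to the test. Otherwise it
returns $1$. At any fixed node, these conditions have probability at most
$p_i$ by~\eqref{eq:dual2}. Thus each test computes a $p$-value from $Y_{S_i}$.

If all flags are set and all labels are nonzero, the history is $h$.
By~\eqref{eq:dual1}, this has probability at least $2^{-m(h)}\val(h)$. A sound
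rule outputs a number at most $F(h)$ with probability at most $F(h)$, which
proves part~1.

\emph{Parts 2 and 3.} Fix a shape $s$, a feasible pair $(w,r)$ for $s$, and
nonincreasing functions $f_i\ge0$ on $(0,1]$ with $\int_0^1f_i\le1$. For a
history $h'$ of shape $s$ with numbers $p'_i$ and $N'_j$, put
\[
G(h')=\prod_if_i(p'_i)^{w_i}\prod_j(N'_j)^{-r_j}.
\]
Put $G(h')=0$ for histories of other shapes.

We claim that $\E G\le1$ in every plain analysis. To turn the analysis into a
protocol, first drop each permission to $\sum_{i:\,v\in S_i}w_i$. Then follow
the analysis, making a leaf of the first node that departs from $s$ or goes
beyond it. Give the test at position $i$ the weight $w_i$ and the score
$f_i(P)$, where $P$ is its $p$-value, and treat it as a drop if $w_i=0$. Give
all forks uniform odds. At fork $j$, we have $\rho[R_j]\le r_j$
by~\eqref{eq:future}. Hence $G\le\Zend$, and Theorem~\ref{thm:main}(3) proves
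the claim. By Markov's inequality, $1/G$ is sound.

For part~2, take the shape of $h$, an optimal pair $(w,r)$, and
$f_i(p)=\one[p\le p_i]/p_i$. Then $1/G(h)=\val(h)$.

For part~3, take $f_i(p)=2/\big(p\,(2-\ln p)^2\big)$, which is nonincreasing
and has integral $1$. The feasible polyhedron depends only on the shape, and
the minimum defining $\val(h)$ is attained at one of its finitely many
vertices. There are countably many pairs of a shape and a vertex. Average the
corresponding functions $G$ with positive coefficients summing to $1$, and let
$F$ be the reciprocal of the average. Then $F$ is sound. Keeping only the term
of an optimal vertex for $h$ and using $w_i\le1$ gives the stated bound, where
$1/c$ is the least coefficient associated with the shape of $h$.
\end{proof}

\end{document}
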